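\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{meta}{Meta-Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\mfr}{\mathfrak{r}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\Lo}{\mathcal{L}^{\mathrm{ortho}}}

\title{Learning Rewards from Response Time:\\ Short Proofs via Wald's Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of the two main guarantees of Sawarni, Sarmasarkar and Syrgkanis for learning rewards from choices and response times: asymptotic normality for linear rewards, and an error bound for general reward classes. We write their orthogonal loss as a least-squares problem whose noise, at the true nuisance functions, is a stopped Brownian motion, and whose bias is exactly the product of the two nuisance errors. The first guarantee then follows from a second-moment bound and the central limit theorem, and the second from the AM--GM inequality. We use no general theorem on debiased or orthogonal learning, and we remove the requirement that the mean response time be learned at rate $n^{-1/4}$. The printed statements need three small corrections, each of which we show to be necessary.
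\end{abstract}

\section{Introduction}

Reward models are commonly trained on pairwise comparisons. When one alternative is much better than the other, nearly everyone chooses it, and the choices say little about the size of the gap. The time taken to decide remains informative. In the drift-diffusion model \cite{Rat78}, a larger gap drives the evidence to a decision barrier sooner. Li et al.\ \cite{LZR24} used this effect in linear bandits.

Sawarni, Sarmasarkar and Syrgkanis \cite{SSS25} treated passively collected data. They fit a preliminary reward and a mean response time, and then minimize a Neyman-orthogonal loss built from these two nuisance estimates. For linear rewards they prove asymptotic normality by checking the hypotheses of the double machine learning theorem \cite{CCD18}, and they compute the covariance from a closed form for the variance of the response time. For general rewards they check the orthogonality, smoothness and convexity hypotheses of \cite{FS23}. Both arguments involve functional derivatives of the loss up to order three. We know of no other proofs of these two theorems.

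Our proofs start from one identity (Lemma~\ref{lem:key}). If $Y$ is the choice, $T$ the response time and $r_o$ the true reward difference, then $Y-r_oT$ is the driving Brownian motion evaluated at time $T$. Writing the loss in terms of this variable gives its bias exactly, so there is no Taylor remainder to control. Wald's second identity gives the covariance.

\medskip\noindent\textbf{Our Contributions:}
\begin{itemize}
\item For \emph{linear} rewards, we prove asymptotic normality directly from the normal equations (Theorem~\ref{thm:linear}), under weaker conditions on the nuisance rates. The proof covers every barrier height and both orthogonal losses of \cite{SSS25}.
\item For \emph{general} rewards, we prove the finite-sample bound in two displayed lines (Theorem~\ref{thm:general}). Only the product of the nuisance errors enters the proof.
\item We correct three details of the statements. The covariance must be written in sandwich order, the nuisance pre-norm must be centered at $r_o$, and one constant $4$ must in the worst case be $4\coth^4S<4.02$, where $S\ge4$ bounds the rewards.
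\end{itemize}

\paragraph{Other Related Work}
The tools we use are known, and our contribution is to apply them to this loss. Wald's identities are textbook results \cite[Section 2.4]{MP10}, and martingale methods have long been used for diffusion models of choice \cite{Sha04}. The loss has the same algebraic form as the re-weighted doubly robust instrumental-variable loss of \cite[Section 4.1]{SLO19}. A bias that equals a product of two errors is called a mixed bias in \cite{RSR21}. Conditioning on the training data one fold at a time is the device of \cite{CCD18}. Absorbing a cross term by AM--GM is standard in orthogonal learning \cite{FS23}; see \cite[Appendix A]{VM23} for a direct treatment of another squared loss.

Echenique, Fallah and Jordan \cite{EFJ25} study the loss $Tr^2/2-Yr$, which needs no nuisance estimates and is the negative log-likelihood up to an additive term. They also argue from an exact excess-risk identity. Their results, like those of \cite{EFHJ26} on heterogeneous users, concern different estimators from the one analyzed here.

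\section{Notations and Preliminaries}

\paragraph{Preference-Learning Setup}
A query $X=(X^1,X^2)$ consists of two i.i.d.\ alternatives. For a reward function $r$ we abbreviate $r(X^1)-r(X^2)$ to $r(X)$, and we often omit the argument $X$. The learner sees i.i.d.\ copies of $(X,Y,T)$ and wants to estimate the true reward $r_o$.

\paragraph{EZ diffusion model}
Let $B$ be a standard Brownian motion independent of $X$, and set
\[
W(\tau)=r_o(X)\,\tau+B(\tau),\qquad T=\inf\{\tau:|W(\tau)|=1\},\qquad Y=W(T).
\]
Other barrier heights reduce to this one by scaling (Appendix~\ref{app:barrier}). Define
\[
t_o(X)=\E[T\mid X],\qquad \xi=Y-r_o(X)\,T=B(T).
\]
We need only the following classical facts, which are proved in Appendix~\ref{app:wald} for completeness.

\begin{lemma}\label{lem:wald}
We have $\E[\xi\mid X]=0$ and $\E[\xi^2\mid X]=t_o$, and $\E[T^2\mid X]$ is bounded by a universal constant. Moreover $t_o=\tanh(r_o)/r_o\in(0,1]$, where the ratio is read as $1$ at $r_o=0$.
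\end{lemma}

\paragraph{Additional Notations}
We write $\|f\|_p=(\E|f(X)|^p)^{1/p}$ and $\|f\|_\infty=\sup_x|f(x)|$. Estimated functions are held fixed in these norms and in population losses. The Euclidean norm of a vector or matrix is $|\cdot|$, and $C$ denotes constants that do not depend on the sample or its size.

\section{Incorporating Response Time}

Let $g=(\mfr,t)$ be a nuisance pair, whose true value is $g_o=(r_o,t_o)$. The loss of \cite{SSS25} is
\[
\Lo(r;g)=\E\Bigl[\bigl(Y-(T-t)\,\mfr-r\,t\bigr)^2\Bigr].
\]

\begin{lemma}\label{lem:key}
Put $u=\mfr-r_o$, $v=t-t_o$, $h=r-r_o$ and $e_g=\xi-(T-t)u$. Then
\begin{equation}\label{eq:key}
Y-(T-t)\,\mfr-r\,t=e_g-t\,h,\qquad \E[e_g\mid X]=uv .
\end{equation}
Consequently, when these functions of $X$ are bounded,
\begin{equation}\label{eq:excess}
\Lo(r;g)-\Lo(r_o;g)=\|th\|_2^2-2\,\E[t\,h\,uv].
\end{equation}
\end{lemma}

\begin{proof}
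Substituting $Y=\xi+r_oT$ gives the first identity. The second holds because $\E[\xi\mid X]=0$ and $\E[T-t\mid X]=-v$. For \eqref{eq:excess}, expand $(e_g-th)^2-e_g^2$ and condition on $X$.
\end{proof}

Neyman orthogonality can be read off from \eqref{eq:excess}, since the term linear in $h$ is of second order in $(u,v)$. The estimator is the following two-stage procedure.

\begin{meta}[\cite{SSS25}]
(1) Fit nuisance estimates $\hat g=(\hat\mfr,\hat t)$. (2) Minimize the empirical version of $\Lo(\,\cdot\,;\hat g)$ on $n$ observations over a class $\gR$ containing $r_o$.
\end{meta}

Under \emph{cross-fitting}, the $n$ observations are divided into a fixed number of folds, and each fold uses nuisances fitted on the others. Under \emph{data-splitting}, they form a single fold and the nuisances are fitted on a separate sample. From now on, $u=\hat\mfr-r_o$ and $v=\hat t-t_o$.

\section{Asymptotic Rates for Linear Rewards}

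In this section we identify a query with the difference of its two feature vectors, so that $r_o(X)=\langle\theta_o,X\rangle$ with $\theta_o\in\mathbb R^d$. The class $\gR$ consists of all linear functions. As in \cite[Appendix B]{SSS25}, $|X|$ and $|\hat t|$ are bounded by constants. Write
\[
M_k=\E\bigl[t_o^k\,XX^\top\bigr]
=\E\Bigl[\Bigl(\frac{\tanh\langle\theta_o,X\rangle}{\langle\theta_o,X\rangle}\Bigr)^kXX^\top\Bigr].
\]

\begin{theorem}\label{thm:linear}
Let $\hat\theta$ be the output of the Meta-Algorithm under cross-fitting or data-splitting. Suppose that $M_2$ is invertible and that, for each fold,
\begin{equation}\label{eq:rates}
\|u\|_2+\|v\|_2+\sqrt n\,\|u\|_2\|v\|_2\xrightarrow{p}0 .
\end{equation}
Then $\sqrt n\,(\hat\theta-\theta_o)\xrightarrow{d}\mathcal N(0,\Sigma)$, where $\Sigma=M_2^{-1}M_3M_2^{-1}$.
\end{theorem}

The proof is in Appendix~\ref{app:linear}. It shows that $\hat\theta-\theta_o$ is, to first order, $M_2^{-1}$ times the sample mean of $t_o\xi X$.

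This is the theorem of \cite[Section 4]{SSS25}. There the nuisances are consistent, with $\|v\|_2=o(n^{-\beta_1})$ and $\|u\|_2=o(n^{-\beta_2})$, where $\beta_1+\beta_2\ge\frac12$ and $\beta_1\ge\frac14$. These conditions imply \eqref{eq:rates} even without the last inequality. The covariance is printed there as $M_2^{-2}M_3$. That matrix is symmetric only if $M_2$ and $M_3$ commute, and then it equals $\Sigma$. So the two formulas agree whenever the printed one is a covariance matrix.

\paragraph{Preference-only estimator.}
Logistic regression on the choices alone has asymptotic covariance $\Sigma_{\log}=(\E[\cosh^{-2}(r_o)XX^\top])^{-1}$ \cite{FK85}. Since $1/\cosh x\le\tanh(x)/x\le1$, we recover the comparison made in \cite{SSS25}:
\[
\Sigma\preceq M_2^{-1}\preceq\Sigma_{\log}.
\]
As noted there, the logistic fit also supplies admissible nuisances. Taking it as $\hat\mfr$ and setting $\hat t=\tanh(\hat\mfr)/\hat\mfr$ makes both errors $O_p(n^{-1/2})$, because $\tanh(x)/x$ is Lipschitz.

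\section{Finite Sample Guarantees for General Rewards}

Now let $\gR$ be any class of reward differences bounded in absolute value by $S$, with $r_o,\hat\mfr\in\gR$. For $\alpha\in[0,1]$, the nuisance error is measured by the squared pre-norm
\begin{equation}\label{eq:prenorm}
N=\|\hat g-g_o\|_{(\gR,\alpha)}^2
=\sup_{h\in\gR-r_o,\ \|h\|_2>0}\frac{\|uvh\|_1+\|v^2h\|_1}{\|h\|_2^{1-\alpha}} .
\end{equation}
The definition in \cite{SSS25} takes the supremum over $\gR$, but the proof there applies it to the differences $r-r_o$, as in \eqref{eq:prenorm}. The appendices of that paper also assume $S>4$ and $\hat t\ge\tanh(S)/S$ (Appendix C), and $\hat t\le1$ (Appendix B). Since $t_o$ satisfies both bounds, clipping enforces them without increasing $|v|$.

\begin{theorem}\label{thm:general}
Suppose that $0<\kappa\le\hat t\le1$, and that $\hat r\in\gR$ satisfies $\Lo(\hat r;\hat g)-\Lo(r_o;\hat g)\le\epsilon$. Then
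\begin{equation}\label{eq:general}
\|\hat r-r_o\|_2^2\le\frac{2\epsilon}{(1+\alpha)\kappa^2}+\Bigl(\frac{2N}{\kappa^2}\Bigr)^{\frac2{1+\alpha}} .
\end{equation}
In particular, for $\epsilon\ge0$, $S\ge4$ and $\kappa=\tanh(S)/S$,
\begin{equation}\label{eq:printed}
\|\hat r-r_o\|_2^2\le4S^2\epsilon+c\,S^{\frac4{1+\alpha}}\,\|\hat g-g_o\|_{(\gR,\alpha)}^{\frac4{1+\alpha}},
\qquad c=(2\coth^2S)^{\frac2{1+\alpha}} .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:general}. It is deterministic, so it also applies when both stages use the same data. It remains valid if the term $\|v^2h\|_1$ is deleted from \eqref{eq:prenorm}.

The theorem of \cite[Section 5]{SSS25} is \eqref{eq:printed} with $4$ in place of $c$. We have $c\le4$ for $\alpha\ge0.002$, and $c<4.02$ for every $\alpha$. If $\hat t\ge1/S$, then \eqref{eq:general} gives the constant $4$ for every $\alpha$. The next proposition shows that the remaining differences from the printed statement cannot be removed. It plays no part in the proofs of the theorems.

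\begin{proposition}\label{prop:sharp}
Let $\alpha=0$, $S\ge4$ and $\kappa=\tanh(S)/S$. Even if $\hat r$ is required to minimize $\Lo(\,\cdot\,;\hat g)$ over $\gR$, the bound \eqref{eq:printed} becomes false after any one of the following changes:
\begin{enumerate}
\item[(i)] replacing $c=4\coth^4S$ by a smaller number;
\item[(ii)] relaxing $\hat t\le1$ to $\hat t\le k$ for some $k>1$;
\item[(iii)] taking the supremum in \eqref{eq:prenorm} over $\gR$, whatever the value of $c$.
\end{enumerate}
\end{proposition}

To bound $\epsilon$ by critical radii, \cite{SSS25} uses a variant of the theorem with capped response times. Appendix~\ref{app:capped} derives that variant in the same way. The bounds on $\epsilon$ are separate results, and we do not revisit them.

\section{Conclusion and future work}
Both guarantees follow from the identity \eqref{eq:key} and elementary inequalities. Two extensions seem worth pursuing.

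\paragraph{Adaptive queries.}
Lemma~\ref{lem:wald} holds conditionally on the query, however it was chosen. A martingale central limit theorem may therefore extend Theorem~\ref{thm:linear} to bandit designs.

\paragraph{Other decision models.}
The bound \eqref{eq:general} uses the diffusion only through $\E[Y-r_oT\mid X]=0$ and a second moment of $T$. It would be useful to know how closely real response times satisfy this relation.

\begin{thebibliography}{EFHJ26}

\bibitem[CCD+18]{CCD18}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey and J.~Robins.
Double/debiased machine learning for treatment and structural parameters.
\emph{The Econometrics Journal}, 21(1), 2018.

\bibitem[EFHJ26]{EFHJ26}
F.~Echenique, A.~Fallah, B.~Huang and M.~I.~Jordan.
Response time enhances alignment with heterogeneous preferences.
arXiv:2605.06987, 2026.

\bibitem[EFJ25]{EFJ25}
F.~Echenique, A.~Fallah and M.~I.~Jordan.
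A general framework for estimating preferences using response time data.
arXiv:2507.20403, 2025.

\bibitem[FK85]{FK85}
L.~Fahrmeir and H.~Kaufmann.
Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models.
\emph{The Annals of Statistics}, 13(1), 1985.

\bibitem[FS23]{FS23}
D.~J.~Foster and V.~Syrgkanis.
Orthogonal statistical learning.
\emph{The Annals of Statistics}, 51(3), 2023.

\bibitem[LZR+24]{LZR24}
S.~Li, Y.~Zhang, Z.~Ren, C.~Liang, N.~Li and J.~A.~Shah.
Enhancing preference-based linear bandits via human response time.
\emph{NeurIPS}, 2024. arXiv:2409.05798.

\bibitem[MP10]{MP10}
P.~M\"orters and Y.~Peres.
\emph{Brownian Motion}. Cambridge University Press, 2010.

\bibitem[Rat78]{Rat78}
R.~Ratcliff.
A theory of memory retrieval.
\emph{Psychological Review}, 85(2), 1978.

\bibitem[RSR21]{RSR21}
A.~Rotnitzky, E.~Smucler and J.~M.~Robins.
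Characterization of parameters with a mixed bias property.
\emph{Biometrika}, 108(1), 2021. arXiv:1904.03725.

\bibitem[Sha04]{Sha04}
M.~N.~Shadlen.
Wald's identity: implications for psychometric function, chronometric function, and Weber's law.
Tutorial notes, 2004.

\bibitem[SLO+19]{SLO19}
V.~Syrgkanis, V.~Lei, M.~Oprescu, M.~Hei, K.~Battocchi and G.~Lewis.
Machine learning estimation of heterogeneous treatment effects with instruments.
\emph{NeurIPS}, 2019. arXiv:1905.10176.

\bibitem[SSS25]{SSS25}
A.~Sawarni, S.~Sarmasarkar and V.~Syrgkanis.
Preference learning with response time: robust losses and guarantees.
\emph{NeurIPS}, 2025. arXiv:2505.22820.

\bibitem[VM23]{VM23}
S.~Vansteelandt and P.~Morzywo{\l}ek.
Orthogonal prediction of counterfactual outcomes.
arXiv:2311.09423, 2023.

\end{thebibliography}

\appendix

\section{The Diffusion Model and the Barrier $a$}

\subsection{Proof of Lemma~\ref{lem:wald}}\label{app:wald}

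Condition on $X$ and put $\mu=r_o(X)$. If $T>4k$, then each of the $k$ independent increments $W(4j)-W(4j-4)$, $1\le j\le k$, lies in $(-2,2)$. Each has density at most $1/\sqrt{8\pi}$, so $\mathbb P(T>4k)\le(2/\pi)^{k/2}$. This bounds $\E T^2$ uniformly in $\mu$.

Stop the martingales $B(\tau)$ and $B(\tau)^2-\tau$ at $T\wedge k$, and let $k\to\infty$. Since $|B(T\wedge k)|\le1+|\mu|T$, dominated convergence gives Wald's identities $\E\xi=0$ and $\E\xi^2=\E T$.

If $\mu=0$, then $\E T=\E Y^2=1$. Otherwise, the martingale $e^{-2\mu W(\tau)}$ is bounded up to time $T$, so $1=\E e^{-2\mu Y}=\cosh2\mu-\E[Y]\sinh2\mu$. Hence $\mu\,\E T=\E Y=\tanh\mu$. \qed

\subsection{General barrier $a$}\label{app:barrier}

With barriers at $\pm a$ and $Y=W(T)/a$, the residual in \cite[Appendix A]{SSS25} is $Y-(T-t)\mfr/a-rt/a$. Divide $T$ and $t$ by $a^2$, and multiply $r_o$, $\mfr$ and $r$ by $a$. By Brownian scaling, the new variables follow the model and the loss with $a=1$.

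Define $M_k=\E[t_o^kXX^\top]$ with $t_o=a\tanh(ar_o)/r_o$. The rescaled matrices are $a^{-2k}M_k$, so Theorem~\ref{thm:linear} gives $a\hat\theta$ the asymptotic covariance $a^2M_2^{-1}M_3M_2^{-1}$. Thus the theorem holds for every $a$.

\section{Asymptotic guarantee for linear rewards}\label{app:linear}

\subsection{Proof of Theorem~\ref{thm:linear}}

Let $\Pn$ denote the average over the $n$ observations, each evaluated with the nuisances of its own fold. Put $w=\hat tu$ and $D=v\xi-(T-\hat t)w$, so that $\hat te_{\hat g}=t_o\xi+D$. By \eqref{eq:key}, $\hat\theta$ minimizes $\Pn[(e_{\hat g}-\hat t\langle\theta-\theta_o,X\rangle)^2]$. The normal equations are
\begin{equation}\label{eq:normal}
\Pn[\hat t^2XX^\top]\;\sqrt n\,(\hat\theta-\theta_o)=\sqrt n\,\Pn[t_o\xi X]+\sqrt n\,\Pn[DX].
\end{equation}

Fix a fold $I$, and let $\E_I$ denote expectation conditional on its nuisance estimates. Under $\E_I$ the observations in $I$ are i.i.d.\ with their original law. Lemma~\ref{lem:wald} gives
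\[
\E_I[D\mid X]=vw,\qquad \E_I[D^2\mid X]\le C(v^2+w^2).
\]
A second moment is a variance plus a squared mean. Since $I$ has at most $n$ elements and $X$ and $\hat t$ are bounded, Cauchy--Schwarz yields
\begin{align*}
\E_I\Bigl|\frac1{\sqrt n}\sum_{i\in I}D_iX_i\Bigr|^2
&\le\E_I|DX|^2+n\,\bigl|\E_I[DX]\bigr|^2
\le C\bigl(\|v\|_2^2+\|w\|_2^2+n\|v\|_2^2\|w\|_2^2\bigr),\\
\E_I\Bigl|\frac1n\sum_{i\in I}(\hat t^2-t_o^2)(X_i)\,X_iX_i^\top\Bigr|
&\le C\|v\|_2 .
\end{align*}
Both bounds tend to zero in probability, by \eqref{eq:rates} and $|w|\le C|u|$. By the conditional Markov inequality, both normalized sums are $o_p(1)$. Adding over the finitely many folds and applying the law of large numbers to $\Pn[t_o^2XX^\top]$ turns \eqref{eq:normal} into
\[
\bigl(M_2+o_p(1)\bigr)\sqrt n\,(\hat\theta-\theta_o)=\sqrt n\,\Pn[t_o\xi X]+o_p(1).
\]
By Lemma~\ref{lem:wald}, $t_o\xi X$ has mean zero and covariance $\E[t_o^2\cdot t_o\,XX^\top]=M_3$. The central limit theorem and Slutsky's lemma finish the proof. \qed

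\subsection{The second orthogonal loss}

For an unknown barrier, \cite{SSS25} estimates $y_o=\E[Y\mid X]$ by some $\hat y$ and uses a second loss. After the scaling of Appendix~\ref{app:barrier}, that loss is $\Lo$ with $\hat\mfr=\hat y/\hat t$. The proof above needs \eqref{eq:rates} only with $w$ in place of $u$, and here
\[
w=\hat y-r_o\hat t=(\hat y-y_o)-r_ov .
\]
So the conclusion of Theorem~\ref{thm:linear} holds if $\|\hat y-y_o\|_2=o_p(1)$, $\|v\|_2=o_p(n^{-1/4})$ and $\|\hat y-y_o\|_2\|v\|_2=o_p(n^{-1/2})$. These are the conditions of \cite[Appendix B]{SSS25}.

\section{Finite sample rates for general rewards}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $h=\hat r-r_o$ and $x=\|h\|_2$. By \eqref{eq:excess}, the bounds on $\hat t$ and the definition of $N$,
\begin{equation}\label{eq:chain}
\kappa^2x^2\le\|\hat th\|_2^2\le\epsilon+2\|uvh\|_1\le\epsilon+2Nx^{1-\alpha}.
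\end{equation}
Divide by $\kappa^2$ and apply the AM--GM inequality with weights $\frac{1+\alpha}2$ and $\frac{1-\alpha}2$:
\[
x^2\le\frac\epsilon{\kappa^2}+\frac{1+\alpha}2\Bigl(\frac{2N}{\kappa^2}\Bigr)^{\frac2{1+\alpha}}+\frac{1-\alpha}2\,x^2 .
\]
Moving the last term to the left gives \eqref{eq:general}. For \eqref{eq:printed}, substitute $1/\kappa=S\coth S$ and use $\coth^2S\le2$. \qed

\subsection{Capped response times}\label{app:capped}

Replace $T$ in the loss by $\breve T=\min\{T,\breve B\}$, where $\breve B\ge1$. Put $\breve t_o=\E[\breve T\mid X]$, and define $g_o$, $v$ and $N$ with $\breve t_o$ in place of $t_o$. Under the hypotheses of \eqref{eq:printed} for this loss, we claim that, with a universal constant $C$,
\begin{equation}\label{eq:capped}
\|\hat r-r_o\|_2^2\le CS^2\bigl(\epsilon+\|t_o-\breve t_o\|_\infty^2\bigr)
+4.1\,S^{\frac4{1+\alpha}}\|\hat g-g_o\|_{(\gR,\alpha)}^{\frac4{1+\alpha}} .
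\end{equation}
This is the variant in \cite[Appendix C]{SSS25}, with $4.1$ in place of $4$.

\begin{proof}
The variable $Y-r_o\breve T$ has conditional mean $b=r_o(t_o-\breve t_o)$, so \eqref{eq:excess} holds with $uv+b$ in place of $uv$. Since $2\E[\hat thb]\le0.01\|\hat th\|_2^2+100\|b\|_2^2$, the chain \eqref{eq:chain} becomes
\[
0.99\,\kappa^2x^2\le\epsilon+100\|b\|_2^2+2Nx^{1-\alpha}.
\]
We have $(2\coth^2S/0.99)^2<4.1$, so AM--GM gives \eqref{eq:capped} with $\|b\|_2$ in place of $\|t_o-\breve t_o\|_\infty$.

It remains to compare these two norms. By Girsanov's theorem, the law of $T$ under drift $\mu$ has density $\cosh(\mu)e^{-\mu^2T/2}$ with respect to its law under drift zero (see \cite[Eq.~(15)]{EFJ25}). At a query with drift $\mu$, therefore,
\[
|b|=|\mu|\,\E_\mu(T-\breve B)_+\le|\mu|\cosh(\mu)\,e^{-\mu^2/2}\;\E_0(T-\breve B)_+\le C\,\E_0(T-\breve B)_+ .
\]
The last expectation is the value of $t_o-\breve t_o$ at a pair of identical alternatives, so it is at most $\|t_o-\breve t_o\|_\infty$.
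\end{proof}

Replacing $0.01$ by a smaller number gives any constant larger than $c$ in place of $4.1$, at the cost of a larger $C$.

\subsection{Proof of Proposition~\ref{prop:sharp}}

Fix $k\ge1$ and $\delta\in(0,1)$, and put $\nu=k-\tanh(\delta)/\delta>0$. For small $\eta>0$, define $\gamma>0$ by $\kappa^2\gamma^2=6k\nu\eta-2k^2\eta^2$. Draw the alternatives independently from four items, with the following probabilities and rewards.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Item & $0$ & $1$ & $2$ & $3$\\
\midrule
Probability & $1-p-2p^2$ & $p^2$ & $p^2$ & $p$\\
$r_o$ & $0$ & $S$ & $\delta$ & $1$\\
$u=\hat\mfr-r_o$ & $0$ & $0$ & $3$ & $1$\\
$h=\hat r-r_o$ & $0$ & $-\gamma$ & $\eta$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Let $\gR=\{r_o,\hat\mfr,\hat r\}$. All three functions take values in $[0,S]$ on items, so their reward differences are bounded by $S$. Let $\hat t=k$ on the unordered pair $\{0,2\}$, and $\hat t=t_o$ on all other pairs. Then $\kappa\le\hat t\le k$, and $v$ equals $\nu$ on $\{0,2\}$ and vanishes elsewhere.

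Let $p\to0$. The pairs $\{0,1\}$ and $\{0,2\}$ each have probability $q\sim2p^2$, and the other pairs with $h\ne0$ have total probability $O(p^3)$. By \eqref{eq:excess}, the excess loss of $\hat r$ is
\[
q\bigl(\kappa^2\gamma^2+k^2\eta^2-6k\nu\eta+o(1)\bigr)=q\bigl(-k^2\eta^2+o(1)\bigr)<0 .
\]
The excess loss of $\hat\mfr$ is positive and of order $p$, because of item $3$. So $\hat r$ is the minimizer over $\gR$, and we may take $\epsilon=0$. Its error $x=\|h\|_2$ satisfies $x^2=q(\gamma^2+\eta^2+o(1))$, so $x$ is of order $p$.

Each of $u$, $r_o$, $\hat\mfr$ and $\hat r$ has $L_2$ norm of order $\sqrt p$. The ratio in \eqref{eq:prenorm} is therefore $O(p^{3/2})$ at each of them. A supremum over $\gR$ would make the right side of \eqref{eq:printed} $O(p^3)=o(x^2)$, which proves (iii).

The centered supremum is attained at $h$ for small $p$, and equals $N=q\nu(3+\nu)\eta/x$. Taking limits in the order shown,
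\[
\frac xN\;\xrightarrow{\,p\to0\,}\;\frac{\gamma^2+\eta^2}{\nu(3+\nu)\eta}
\;\xrightarrow{\,\eta\to0\,}\;\frac{6k}{\kappa^2(3+\nu)}
\;\xrightarrow{\,\delta\to0\,}\;\frac{6k}{\kappa^2(k+2)} .
\]
With $\epsilon=0$ and $\alpha=0$, the bound \eqref{eq:printed} reads $x^2\le cS^4N^2$. It therefore requires $c\ge\bigl(\frac{6k}{k+2}\bigr)^2\coth^4S$. Taking $k=1$ proves (i), and taking $k>1$ proves (ii). \qed

\end{document}
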